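# The Complexity of Model-checking HyperSt² over Bounded-Memory Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** HyperSt² is a probabilistic hyperlogic that relates several plays of a turn-based stochastic game. Its model-checking problem on finite games was known to be decidable over strategies with at most $k$ memory modes, and to lie between PSPACE and EXPTIME over memoryless deterministic strategies. We close this gap and classify the other bounded-memory cases. If $k$ is fixed or given in unary, the problem is PSPACE-complete over deterministic strategies, with no bound on the number of state quantifiers. Over probabilistic strategies it is then polynomial-time equivalent to the first-order theory of the reals, and PSPACE-complete if the number of nested blocks of strategy quantifiers is bounded. If $k$ is given in binary, the deterministic problem is complete for alternating exponential time with polynomially many alternations. The probabilistic problem is then in EXPSPACE and equivalent to the theory of the reals with quantification over arrays. These results persist when temporal operators may be nested. We also obtain that model-checking HyperPCTL on Markov chains is PSPACE-complete.

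## 1 Introduction

A *hyperproperty* constrains several executions of a system jointly [5]. For Markov chains, such constraints can be written in HyperPCTL [1], which quantifies over starting states and compares probabilities in the product of the resulting executions. Gerlach, Löding and Ábrahám [10] carried this idea to turn-based stochastic games. Their logic HyperSt² adds strategy quantifiers, which may occur inside probability operators, and it expresses optimality and the existence of Nash equilibria.

Model-checking HyperSt² is undecidable over unrestricted strategies, but decidable over strategies with bounded memory [10]. The complexity of the decidable cases has remained open, even for memoryless deterministic strategies. The obstacle is the size of the product.

*Example 1.* Consider $n$ copies of a two-agent game whose target states are labeled $t$. The formula

$$\forall \hat s_1\ldots\forall \hat s_n\ \langle\!\langle 1\rangle\!\rangle_{\hat s_1,\ldots,\hat s_n}\ \|2\|_{\hat s_1}\ldots\|2\|_{\hat s_n}\ \ \mathbb P\big(\lozenge(t_{\hat s_1}\wedge\ldots\wedge t_{\hat s_n})\big)\ge \tfrac12$$

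says that, wherever the copies start, agent 1 has one strategy for all of them that synchronizes them on the target with probability at least $1/2$. Agent 2 may behave differently in each copy. Even for fixed memoryless strategies, the probability is given by a linear system with $|S|^n$ unknowns and may have exponentially many bits.

In this paper, we show that such systems never have to be stored. They can be solved by a polynomially long sequence of operations on exponentially large arrays. The complexity of model-checking then depends only on what a strategy quantifier ranges over: polynomially or exponentially many bits or reals.

*Related Work.* The closest work is [10]. Over memoryless deterministic strategies, it proves PSPACE-hardness, membership in EXPTIME, and membership in PSPACE for a fixed number of state quantifiers. It asks whether the general problem is in PSPACE or EXPTIME-hard. Its decidability proof for probabilistic strategies passes exponentially many real variables to a doubly exponential procedure. For HyperPCTL on Markov chains, Ábrahám and Bonakdarpour [1] prove PSPACE-hardness and leave membership open. Relational reachability fragments for MDPs are studied in [11].

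Stochastic Game Logic is PSPACE-complete over memoryless deterministic strategies and in EXPSPACE over memoryless probabilistic ones [2]. Existential PCTL model-checking of parametric Markov chains is in PSPACE [13]. Neither setting has an unbounded number of simultaneous plays.

Our tools are classical. We use Csanky's parallel matrix inversion [7], the link between parallel time and space [4], and the treatment of LTL by Courcoubetis and Yannakakis [6]. Our translation to real arithmetic uses the standard device for abbreviating iterated definitions [9], and is a variant of the simulation of parallel time by alternation over the reals [8]. For bounded quantifier depth, we combine Renegar's algorithms [15] with a stepwise enumeration of sign conditions as in [14]. A succinct version of the existential theory of the reals was introduced in [16].

*Contributions.* We determine the complexity of model-checking HyperSt² over $k$-memory strategies when both the finite game and the formula are part of the input.

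| Strategies | $k$ fixed or unary | $k$ binary |
|---|---|---|
| deterministic | PSPACE-complete | AEXP(poly)-complete |
| probabilistic | equivalent to $\mathrm{Th}(\mathbb R)$ | equivalent to $\mathrm{Th}_{\rm arr}(\mathbb R)$, in EXPSPACE |

Here $\mathrm{Th}(\mathbb R)$ is the first-order theory of the reals, and $\mathrm{Th}_{\rm arr}(\mathbb R)$ extends it by quantifiers over arrays. The case $k=1$ of the first entry answers the question from [10], and the same method answers the one from [1].

For probabilistic strategies and formulas with $r$ nested blocks of strategy quantifiers, we also prove the space bound $(|\mathcal G|+|\varphi|+k)^{O(r+1)}$. For fixed $r$ and unary $k$, that problem is thus PSPACE-complete.

All upper bounds hold for the extension of HyperSt² by arbitrary LTL path formulas, while all lower bounds hold for HyperSt² itself. This extension was expected to be more costly [10], but it changes no entry of the table.

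*Organization.* Section 2 fixes notation and Section 3 recalls the logic. Section 4 gives translations between model-checking and real arithmetic. Section 5 derives the complexity results, and Section 6 concludes. Proofs that are only sketched in the main text are given in full in the appendices.

## 2 Preliminaries

We write $[E]$ for 1 if the statement $E$ holds and for 0 otherwise.

**Definition 1.** A *turn-based stochastic game* is a tuple $\mathcal G=(\mathit{Ags},S,\mathit{Act},\mathbf P,\mathsf{AP},L)$ with finite sets of agents, states, actions and atomic propositions, and a labeling $L\colon S\to 2^{\mathsf{AP}}$. Each state $s$ has an owner $\mathit{own}(s)\in \mathit{Ags}$ and a non-empty set $\mathit{Act}(s)$ of enabled actions. For $a\in \mathit{Act}(s)$, $\mathbf P(s,a,\cdot)$ is a distribution on $S$, with rational entries given in binary.

**Definition 2.** For $A\subseteq \mathit{Ags}$, an *$A$-strategy* is a tuple $(Q,\mathit{init},\mathit{mode},\mathit{act})$ with a set $Q$ of modes, $\mathit{init}\colon S\to Q$, $\mathit{mode}\colon Q\times S\to Q$, and a distribution $\mathit{act}(q,s,\cdot)$ on $\mathit{Act}(s)$ for all $q\in Q$ and all $s$ owned by an agent in $A$. It is *$k$-memory* if $|Q|\le k$, *memoryless* if $|Q|=1$, and *deterministic* if $\mathit{act}$ takes only the values 0 and 1.

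Reductions are polynomial-time many-one, and two problems are *equivalent* if each reduces to the other. AEXP(poly) is the class of problems decided by alternating machines in exponential time with polynomially many alternations. It contains NEXPTIME.

An *array* of arity $a$ is a function $\{0,1\}^a\to\mathbb R$. *Array sentences* have Boolean variables $x$, real variables $u$, and array variables $Y$ of positive arity. They are built with $\neg,\wedge,\exists$ from the atoms

$$x,\qquad u=1,\qquad u+u'=u'',\qquad u\cdot u'=u'',\qquad u<u',\qquad u=Y(x_1,\ldots,x_a).$$

Let $\mathrm{Th}_{\rm arr}(\mathbb R)$ be the set of true array sentences, and $\mathrm{Th}(\mathbb R)$ the set of those without array variables. The latter is equivalent to the usual first-order theory of the real field. It is AEXP(poly)-hard, by padding the lower bound of [3].

Let $\mathrm{SO}_2$ be the analogous set of true sentences with Boolean variables, $\{0,1\}$-valued arrays, and atoms $x$ and $Y(x_1,\ldots,x_a)$. It is AEXP(poly)-complete [12, Proposition 2.3 and Lemma 3.10].

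We use the following standard fact, which is proved by recomputing each symbol of an intermediate string whenever it is read.

**Fact 1.** Suppose that $t$ transducers are applied in succession, each with work space $w$, and that all strings involved have length at most $2^w$. Then the final output is computable in space $O(tw)$.

## 3 The Hyperlogic HyperSt²

### 3.1 Syntax

A HyperSt² formula [10] consists of quantifiers $\exists\hat s_i$ or $\forall\hat s_i$ for *state variables* $\hat s_1,\ldots,\hat s_n$, followed by a formula $\chi$ of the grammar

$$\begin{aligned}
\chi&::=\top\mid \mathsf p_{\hat s_i}\mid \hat s_i=\hat s_j\mid\neg\chi\mid\chi\wedge\chi\mid e\sim e\mid \langle\!\langle A\rangle\!\rangle_R\,\chi\mid \|A\|_R\,\chi\\
e&::=c\mid e+e\mid e-e\mid e\cdot e\mid \mathbb P(\psi)\\
\psi&::=\bigcirc\chi\mid\chi\,\mathsf U\,\chi .
\end{aligned}$$

Here $\mathsf p\in\mathsf{AP}$, $c\in\mathbb Q$, ${\sim}\in\{<,\le,=,\ge,>\}$, $A\subseteq \mathit{Ags}$, and $R$ is a set of state variables. As usual, $\lozenge\chi$ abbreviates $\top\,\mathsf U\,\chi$. A strategy quantifier for $A$ and $R$ *binds* the pairs $(i,g)$ with $\hat s_i\in R$ and $g\in A$. At every occurrence of $\mathbb P$, all pairs must be bound.

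We write HyperSt²\* for the extension with path formulas

$$\psi::=\chi\mid\neg\psi\mid\psi\wedge\psi\mid\bigcirc\psi\mid\psi\,\mathsf U\,\psi .$$

A *block* is a maximal sequence of directly consecutive strategy quantifiers of the same kind. The *block depth* of a formula is the largest number of blocks on a branch of its syntax tree. State quantifiers are not counted. Example 1 has block depth two, as do the formulas for optimality and Nash equilibria in [10, Examples 1 and 5].

### 3.2 Semantics

A *context* consists of states $s_1,\ldots,s_n$ and, for each bound pair $(i,g)$, a strategy $\alpha_{i,g}$ with a current mode $q_{i,g}$. (In [10], the current mode is stored by redefining $\mathit{init}$, which yields the same plays.) State quantifiers choose the $s_i$. Atomic propositions and state equalities refer to these states.

The quantifier $\langle\!\langle A\rangle\!\rangle_R$ asks for some $A$-strategy $\alpha$. For all pairs $(i,g)$ that it binds, it sets $\alpha_{i,g}:=\alpha$ and $q_{i,g}:=\mathit{init}(s_i)$. Its dual is $\|A\|_R$.

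When all pairs are bound, the strategies induce a Markov chain on *configurations* $v=((s_i)_i,(q_{i,g})_{i,g})$. In one step, the following happens independently for each $i$:

- The owner $g$ of $s_i$ draws an action $a$ from $\mathit{act}_{i,g}(q_{i,g},s_i,\cdot)$.
- The next state is drawn from $\mathbf P(s_i,a,\cdot)$.
- Every $q_{i,g'}$ is replaced by $\mathit{mode}_{i,g'}(q_{i,g'},s_i)$.

The value of $\mathbb P(\psi)$ is the probability of $\psi$ in this chain from the current configuration. Subformulas $\chi$ of $\psi$ are evaluated in the configurations along the path.

The *model-checking problem over probabilistic (deterministic) $k$-memory strategies* asks whether $\mathcal G\models\varphi$ when each strategy quantifier ranges over all (all deterministic) $k$-memory strategies.

## 4 Relationship to Real Arithmetic

We translate formulas into a small programming language, programs into sentences, and sentences back into formulas.

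### 4.1 Array Programs

**Definition 3.** An *array program* has an index length $b$ and *parameters* $Y=(Y_1,\ldots,Y_p)$, where $Y_i$ is an array of arity $a_i\le b$. It is a list of instructions defining real-valued functions $F_1,\ldots,F_m$ of $(x,Y)$, where $x\in\{0,1\}^b$. With $F',F''$ denoting earlier functions, each instruction has one of these forms:

- (I1) $F(x,Y)=C(x)$, for a Boolean circuit $C$ with one output;
- (I2) $F(x,Y)=Y_i(x_1,\ldots,x_{a_i})$;
- (I3) $F(x,Y)=F'(C(x),Y)$, for a Boolean circuit $C$ with $b$ outputs;
- (I4) $F=F'\circ F''$ with $\circ\in\{+,-,\cdot,/\}$, where $z/0:=0$;
- (I5) $F=[F'>0]$;
- (I6) $F(x,Y)=[\exists Z\colon F'(x,Y[J\leftarrow Z])>0]$, where $Z$ gives new values to a set $J$ of parameters.

The program *accepts* if $F_m(0,0)>0$. It can be run *over $\mathbb R$* or *over $\{0,1\}$*, according to the range allowed for the entries of the parameters.

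The *size* of a program is its length, with $b$ and the arities written in unary. The *rank* of a function is the largest number of instructions (I6) on a chain of dependencies ending in it, and the rank of a program is the largest rank of its functions.

A program is *scalar* if all arities are 0. An array of arity $a$ can be replaced by $2^a$ scalars $y_u$, with (I2) replaced by $\sum_u[x_1\ldots x_a=u]\,y_u$. This *scalarization* preserves the rank and takes time polynomial in the size and in $\max_i2^{a_i}$.

We write functions with named index arguments and choose $b$ large enough. By (I3), such arguments can be renamed, fixed or computed. Rational constants, the integer coded by an index, comparisons and Boolean operations take polynomially many instructions. A sum over a $c$-bit index takes $O(c)$ instructions, since a bit is summed out by adding its two restrictions. The same holds for products. None of this uses (I6).

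**Lemma 1.** *Suppose a program defines a matrix $M(v,w)$ and $\{0,1\}$-valued functions $f_1(v),\ldots,f_l(v)$, where $v,w\in\{0,1\}^c$. Let $\psi$ be an LTL formula over the predicates $f_i$. In polynomial time, and without using (I6), one can extend the program by a function that equals $\Pr^M_v(\psi)$ for every value of $Y$ for which $M$ is stochastic.*

*Proof (Sketch).* Repeated squaring gives all matrix powers, and Csanky's method gives inverses. This handles a single temporal operator. Nested operators are removed one at a time, each at the cost of one more index bit. See Appendix A. ∎

### 4.2 From Formulas to Programs

**Proposition 1.** *Given $\mathcal G$, a HyperSt²\* formula $\varphi$ of block depth $r$, and $k$ in binary, one can compute in polynomial time a program $\Pi$ such that:*

1. *$\Pi$ accepts over $\mathbb R$ iff $\mathcal G\models\varphi$ over probabilistic $k$-memory strategies;*
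2. *$\Pi$ accepts over $\{0,1\}$ iff $\mathcal G\models\varphi$ over deterministic $k$-memory strategies;*
3. *$\Pi$ has rank at most $r$, and each parameter has $(k|\mathcal G|)^{O(1)}$ entries.*

*Proof (Sketch).* Configurations become indices, and the tables of the quantified strategies become parameters. Probability operators are handled by Lemma 1, and each block by one instruction (I6). See Appendix B. ∎

### 4.3 From Programs to Sentences

**Proposition 2.** *Acceptance of programs over $\mathbb R$ reduces to $\mathrm{Th}_{\rm arr}(\mathbb R)$. For scalar programs, it reduces to $\mathrm{Th}(\mathbb R)$.*

*Proof.* Put $F_0:=0$. A *claim* is a tuple of variables $w=(i,x,Y,z)$, where the instruction number $i$ is coded by Boolean variables and $z$ is real. Equality of claims is definable by a formula of polynomial size. We construct formulas $\Phi_j(w)$ expressing "$i\le j$ and $F_i(x,Y)=z$". Let $\Phi_0(w):=(i=0\wedge z=0)$ and

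$$\Phi_j(w):=\exists Z\,\forall Z'\,\exists w_1\exists w_2\ \Big(\theta_j\wedge\forall w'\big((w'=w_1\vee w'=w_2)\Rightarrow\Phi_{j-1}(w')\big)\Big).$$

Here $Z,Z'$ are tuples of parameter values, used only for (I6). Write $z_1,z_2$ for the last components of $w_1,w_2$. The formula $\theta_j$ says that either $i<j$ and $w_1=w_2=w$, or $i=j$ and the condition for instruction $j$ holds:

- For (I1) and (I2): $z$ has the prescribed value, and $w_1=w_2=(0,x,Y,0)$.
- For (I3)–(I5): $w_1,w_2$ name the operands at the prescribed arguments, and $z$ results from $z_1,z_2$ as prescribed. If there is only one operand, then $w_1=w_2$.
- For (I6) with operand $F_l$: we have $w_1=(l,x,Y[J\leftarrow Z],z_1)$ and $w_2=(l,x,Y[J\leftarrow Z'],z_2)$, and
$$(z=1\wedge z_1>0)\vee(z=0\wedge z_2\le0).$$

Circuits are expressed with existentially quantified Boolean variables for their gates, so $\theta_j$ has polynomial size.

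By induction, the second conjunct of $\Phi_j$ holds iff $w_1$ and $w_2$ are correct claims about $F_0,\ldots,F_{j-1}$. This gives correctness for $i<j$ and for (I1)–(I5). For (I6), the formula holds with $z=1$ iff some $Z$ makes the operand positive. It holds with $z=0$ iff no $Z'$ does, and it fails for all other $z$.

Since $\Phi_{j-1}$ occurs only once in $\Phi_j$, the sentence $\exists z\,(z>0\wedge\Phi_m(m,0,0,z))$ has polynomial size. It expresses acceptance, and it has no array variables if the program is scalar. ∎

### 4.4 From Sentences to Formulas

**Proposition 3.** *There are reductions to model-checking HyperSt² on non-stochastic two-agent games*

1. *from $\mathrm{Th}(\mathbb R)$, over probabilistic $k$-memory strategies, for every $k\ge1$ and one fixed game;*
2. *from $\mathrm{Th}_{\rm arr}(\mathbb R)$, over probabilistic $k$-memory strategies with $k$ in binary;*
3. *from $\mathrm{SO}_2$, over deterministic $k$-memory strategies with $k$ in binary.*

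*Proof.* Let $\Xi$ be a sentence whose bound variables are distinct. By repeating last arguments, we may assume that all arrays have the same arity $\ell\ge1$. In case 1 take $\ell=1$. In cases 2 and 3 take $k=2^\ell$.

*The game.* The states are $\mathit{root}$, $\mathit{yes}$, $\mathit{no}$, and $(t,\beta)$ for $1\le t\le\ell$ and $\beta\in\{0,1\}$. Each is labeled with its name. Agent 2 chooses a path $\mathit{root},(1,\beta_1),\ldots,(\ell,\beta_\ell)$, one bit at a time. Agent 1 then moves to one of the absorbing states $\mathit{yes}$ and $\mathit{no}$.

For a strategy $\alpha$ of agent 1, let $\alpha(\vec\beta)$ be the probability that it chooses $\mathit{yes}$ after this path. With $2^\ell$ modes, it can record the bits it has seen. Hence every function $\{0,1\}^\ell\to[0,1]$ arises in this way, and the deterministic strategies give exactly the Boolean functions.

*Coding the reals.* Define $h\colon[0,1]\to\mathbb R$ by $h(0)=h(1)=0$ and

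$$h(y)=\frac{2y-1}{y(1-y)}\qquad(0<y<1).$$

This map is surjective. Consider the relations $h(y)=1$, $h(y)+h(y')=h(y'')$, $h(y)h(y')=h(y'')$, $h(y)<h(y')$ and $h(y)=h(y')$. After distinguishing the endpoints and clearing denominators, each is a fixed Boolean combination of polynomial inequalities. So each can be applied to probability expressions.

*The formula.* For every variable $\xi$ of $\Xi$, take a state variable $\hat s_\xi$ and put $P_\xi:=\mathbb P(\lozenge\,\mathit{yes}_{\hat s_\xi})$. The translation $T$ commutes with $\neg$ and $\wedge$. It replaces

- $\exists\xi$ by $\langle\!\langle1,2\rangle\!\rangle_{\hat s_\xi}$, for Boolean and real $\xi$;
- $\exists Y$ by $\langle\!\langle1\rangle\!\rangle_{\hat s_Y}$, for arrays $Y$;
- the atom $x$ by $P_x=1$;
- each real variable $u$ in an arithmetic atom by $h(P_u)$.

The atom $u=Y(x_1,\ldots,x_\ell)$ becomes $\langle\!\langle2\rangle\!\rangle_{\hat s_Y}\big(\mathit{in}\wedge h(P_u)=h(P_Y)\big)$, where

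$$\mathit{in}:=\bigwedge_{t=1}^{\ell}\Big(T(x_t)\Rightarrow\mathbb P(\lozenge(t,1)_{\hat s_Y})=1\Big)\wedge\Big(\neg T(x_t)\Rightarrow\mathbb P(\lozenge(t,0)_{\hat s_Y})=1\Big).$$

In case 3, the atom $Y(x_1,\ldots,x_\ell)$ becomes $\langle\!\langle2\rangle\!\rangle_{\hat s_Y}(\mathit{in}\wedge P_Y=1)$. Let $R$ be the set of all state variables. The final formula quantifies universally over them and states

$$\Big(\bigwedge_{\hat s\in R} \mathit{root}_{\hat s}\Big)\Rightarrow\|1,2\|_R\,T(\Xi).$$

The quantifier $\|1,2\|_R$ only ensures that all pairs are bound.

*Correctness.* No quantifier lies below a probability operator. So all plays are at $\mathit{root}$, with initial modes, whenever a translated subformula is evaluated. Such a context defines a valuation as follows:

- $x$ is true iff $P_x=1$, and $u$ has the value $h(P_u)$;
- $Y$ is $\vec\beta\mapsto h(\alpha(\vec\beta))$, where $\alpha$ is agent 1's strategy in the play $\hat s_Y$. In case 3, omit $h$.

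The quantifier translating $\exists\xi$ changes only the value of $\xi$, and it can produce every value. For Boolean and real variables, memoryless strategies suffice for this.

The formula $\mathit{in}$ holds iff agent 2 almost surely plays the bits $\vec\beta$ given by $x_1,\ldots,x_\ell$. A memoryless deterministic strategy does so, and for any strategy that does so we have $P_Y=\alpha(\vec\beta)$. Thus all atoms are translated correctly, and the claim follows by structural induction. ∎

## 5 Model-checking

Each theorem in this section holds for both HyperSt² and HyperSt²\*. We start with the question left open in [10].

**Theorem 1.** *The model-checking problem over deterministic $k$-memory strategies is PSPACE-complete, both for every fixed $k\ge1$ and for $k$ given in unary.*

*Proof.* *Hardness* is known [1, 10]. If some but not all states are labeled $\mathsf p$, then state quantifiers and atoms $\mathsf p_{\hat s}$ express quantified Boolean formulas. This uses no strategy quantifiers.

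*Membership.* Proposition 1 and scalarization give, in polynomial time, a scalar program of size $N$ that is to be run over $\{0,1\}$. We represent its values by unreduced fractions of integers. If all numerators and denominators of $F_1,\ldots,F_j$ have absolute value at most $H\ge1$, then those of $F_{j+1}$ have absolute value at most $2H^2$. Therefore

$$\text{numerators and denominators of }F_j\text{ have at most }2^j\text{ bits.}\tag{1}$$

Let $T_j$ be the table of $F_1,\ldots,F_j$ on all arguments in $\{0,1\}^{b+p}$. It has length $2^{O(N)}$.

A transducer with work space $N^{O(1)}$ turns $T_j$ into $T_{j+1}$. It copies $T_j$ and then loops over all arguments. Circuits are evaluated directly, and (I6) needs one more loop over $Z$. Integers can be added, multiplied and compared in space logarithmic in their length, which is $O(N)$ here. By Fact 1, the entry $F_m(0,0)$ is computable in space $N^{O(1)}$. ∎

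In particular, the memoryless deterministic problem is not EXPTIME-hard unless PSPACE = EXPTIME.

**Corollary 1.** *Model-checking HyperPCTL on finite Markov chains with rational probabilities is PSPACE-complete, including nested state quantifiers and bounded Until with binary bounds.*

*Proof.* Hardness is [1, Theorem 2]. For membership, rename the $n$ quantified variables apart. Use the translation of Appendix B without parameters, with $M$ the $n$-fold product of the chain. Components that are not in scope do not affect a subformula. A state quantifier is a sum followed by a sign test, wherever it occurs.

For a predicate $f$, let $\Delta_f$ be the diagonal matrix with diagonal $f$. The vector of probabilities of $f\,\mathsf U^{[a,a']}f'$ is

$$(\Delta_fM)^a\sum_{t\le a'-a}(\Delta_{f\wedge\neg f'}M)^t f'.$$

It is defined by polynomially many instructions, using the matrix powers from Appendix A. Evaluate the program as in Theorem 1. ∎

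We now allow randomization.

**Theorem 2.** *The model-checking problem over probabilistic $k$-memory strategies is equivalent to $\mathrm{Th}(\mathbb R)$, both for every fixed $k\ge1$ and for $k$ given in unary. In particular, it is AEXP(poly)-hard.*

*Proof.* Proposition 1, scalarization and Proposition 2 give one reduction. Proposition 3(1) gives the other. ∎

*Remark 1.* With an unbounded number of agents, one state quantifier suffices for hardness. Take one agent $\xi$ for each of the $n$ variables of the sentence. Let the root move uniformly to one of $n$ states, where agent $\xi$ owns the $\xi$-th state and chooses between absorbing states $\mathit{yes}^\xi$ and $\mathit{no}$. In the proof of Proposition 3(1), use $P_\xi:=n\cdot\mathbb P(\lozenge\,\mathit{yes}^\xi_{\hat s})$ and $\langle\!\langle\xi\rangle\!\rangle_{\hat s}$, and let the outermost strategy quantifier bind all agents.

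So fixing the number of state quantifiers does not make the probabilistic problem easier. Fixing the block depth, however, brings it back to PSPACE.

**Theorem 3.** *Over probabilistic $k$-memory strategies, formulas of block depth at most $r$ can be model-checked in space $(|\mathcal G|+|\varphi|+k)^{O(r+1)}$. For every fixed $r\ge0$, with $k$ fixed or given in unary, the problem is PSPACE-complete.*

*Proof (Sketch).* Hardness is as in Theorem 1. For the upper bound, we partition the parameter space into cells on which all functions of the program are rational. An instruction other than (I6) only adds a polynomial to the logarithm of the number of cells. Each rank multiplies it by a polynomial. See Appendix C. ∎

Finally, we consider succinct memory bounds.

**Theorem 4.** *Let $k$ be given in binary.*

1. *The model-checking problem over deterministic $k$-memory strategies is AEXP(poly)-complete.*
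2. *The model-checking problem over probabilistic $k$-memory strategies is equivalent to $\mathrm{Th}_{\rm arr}(\mathbb R)$ and is in EXPSPACE.*

*Proof.* 1. Hardness is Proposition 3(3). For membership, run the program of Proposition 1 over $\{0,1\}$, without scalarization. The bound (1) still holds. So the formulas $\Phi_j$ of Proposition 2 remain correct when parameters range over Boolean arrays and the values $z,z_1,z_2$ range over fractions with $2^m$-bit numerators and denominators. All these objects have exponential size.

An alternating machine checks $\Phi_j(w)$ as follows. It guesses $Z$, branches universally over $Z'$, guesses $w_1,w_2$, and checks $\theta_j$ in deterministic exponential time. It then branches universally to $\Phi_{j-1}(w_1)$ or $\Phi_{j-1}(w_2)$. In total, this takes exponential time and $O(m)$ alternations.

2. The equivalence follows from Propositions 1, 2 and 3(2). Since $r\le|\varphi|$, the space bound of Theorem 3 is singly exponential in the input length. ∎

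The probabilistic problems of Theorems 2 and 4 are thus characterized by logical theories that lie between AEXP(poly) and EXPSPACE. We do not locate these theories more precisely.

*Open Problem.* Does $\mathrm{Th}_{\rm arr}(\mathbb R)$ reduce to $\mathrm{Th}(\mathbb R)$? Equivalently, are binary memory bounds no harder than unary ones over probabilistic strategies?

## 6 Conclusion

We have classified the model-checking problem for HyperSt² on finite games over bounded-memory strategies. In each case it is as hard as deciding sentences that quantify over the same kind of data as a strategy: bits, reals, Boolean arrays or real arrays. The exponential product of plays, nested probability operators and LTL path formulas add nothing to this cost. In particular, the problem is PSPACE-complete over memoryless deterministic strategies. It remains to be seen whether the translation to real arithmetic can be made useful in practice.

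## A Path Probabilities (Lemma 1 from Section 4.1)

*Proof.* Each of the following constructions takes polynomially many instructions, none of them (I6).

*Powers.* A matrix product is a sum over one index. For a matrix $B$ defined by the program, repeated squaring gives the matrices $B^{2^i}$. For an index $t=\sum_it_i2^i$ of polynomially many bits,

$$B^t=\prod_i\big(t_iB^{2^i}+(1-t_i)I\big).$$

So $B^t(v,w)$ is available as a function of $t,v,w$.

*Inverses [7].* Let $B$ have dimension $D=2^c$. Put $\tau_t=\operatorname{tr}B^t$ and write $\det(I-zB)=\sum_t\gamma_tz^t$. Then $\gamma_0=1$, and Newton's identities give

$$t\gamma_t=-\sum_{u<t}\tau_{t-u}\gamma_u\qquad(t\ge1).$$

For $0\le t,u<2D$, put $K(t,u)=-\tau_{t-u}/t$ if $u<t$, and $K(t,u)=0$ otherwise. The vector $\gamma$ satisfies $\gamma=e_0+K\gamma$, where $e_0$ is the first unit vector. Since $K^{2D}=0$, we get $\gamma_t=\sum_{j<2D}K^j(t,0)$. If $B$ is invertible, then $\gamma_D\ne0$, and the Cayley–Hamilton theorem yields

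$$B^{-1}=-\gamma_D^{-1}\sum_{t<D}\gamma_tB^{D-1-t}.$$

*One temporal operator.* Fix $Y$ such that $M$ is stochastic, and let $f,f'$ be predicates. The vector of probabilities of $\bigcirc f$ is $Mf$. For $f\,\mathsf U\,f'$, put

$$B(v,w)=f(v)(1-f'(v))M(v,w),\qquad \mathit{pos}(v)=\Big[\sum_{t<2^c}(B^tf')(v)>0\Big].$$

A shortest witnessing path has fewer than $2^c$ steps, so $\mathit{pos}(v)=1$ iff the probability from $v$ is positive. With $B'(v,w)=\mathit{pos}(v)B(v,w)$, the vector $\pi$ of probabilities satisfies $\pi=B'\pi+f'$.

The matrix $B'$ is substochastic, and from every state a path of positive entries leads to a zero row. Indeed, the row of $v$ is zero if $\mathit{pos}(v)=0$, and otherwise a shortest witnessing path leads to an $f'$-state. Thus $(B')^t\to0$ and $\pi=(I-B')^{-1}f'$.

*Nested operators [6].* If $\psi$ has no temporal operator, its probability is its truth value. Otherwise, choose an innermost temporal subformula $\theta$. Its operands are Boolean combinations of predicates, so we may write it as $\bigcirc f$ or $f\,\mathsf U\,f'$. Define $\pi_1(v)=\Pr^M_v(\theta)$ as above, and $\pi_0=1-\pi_1$. Put

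$$\delta(v,w,\beta')=\begin{cases}f(w)&\text{if }\theta=\bigcirc f,\\ f'(v)\vee(f(v)\wedge\beta')&\text{if }\theta=f\,\mathsf U\,f'.\end{cases}$$

Annotate each position $t$ of a path $v_0v_1\ldots$ with the truth value $\beta_t$ of $\theta$. Then $\beta_t=\delta(v_t,v_{t+1},\beta_{t+1})$ for all $t$. For $\pi_\beta(v)>0$, define

$$M'((v,\beta),(w,\beta'))=M(v,w)\,[\beta=\delta(v,w,\beta')]\,\frac{\pi_{\beta'}(w)}{\pi_\beta(v)},$$

and make all other states absorbing. The matrix $M'$ is stochastic, as one sees by conditioning $\pi_\beta(v)$ on the first step.

By the Markov property, an annotated path from $v_0$ starts with $(v_0,\beta_0)\ldots(v_t,\beta_t)$ with probability

$$\pi_{\beta_t}(v_t)\prod_{j<t}M(v_j,v_{j+1})\,[\beta_j=\delta(v_j,v_{j+1},\beta_{j+1})].$$

This equals $\pi_{\beta_0}(v_0)\prod_{j<t}M'((v_j,\beta_j),(v_{j+1},\beta_{j+1}))$. If all $\pi_{\beta_j}(v_j)$ are positive, the latter product telescopes. Otherwise both expressions vanish: the first is the probability of a null event, and the second has a zero factor at the least $j$ with $\pi_{\beta_j}(v_j)=0$. Hence

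$$\Pr\nolimits^M_v(\psi)=\sum_{\beta\in\{0,1\}}\pi_\beta(v)\,\Pr\nolimits^{M'}_{(v,\beta)}(\psi'),$$

where $\psi'$ is $\psi$ with $\theta$ replaced by the new bit. We repeat this with $M'$ and $\psi'$. There are at most $|\psi|$ rounds, and all state indices have at most $c+|\psi|$ bits. ∎

## B The Translation (Proposition 1 from Section 4.2)

*Proof.* By adding unused modes, assume that every quantified strategy has $Q=\{0,\ldots,k-1\}$. Number the states and actions from 0. A configuration $v$ is coded by $O(n(\log(2|S|)+|\mathit{Ags}|\log(2k)))$ bits. A circuit checks whether a bit string is a *valid* code.

*Parameters.* Each occurrence $j$ of a strategy quantifier, for agents $A_j$ and variables $R_j$, gets three arrays

$$\mathit{In}_j(s,q),\qquad \mathit{Up}_j(q,s,q'),\qquad \mathit{Ch}_j(q,s,a).$$

They have $(k|\mathcal G|)^{O(1)}$ entries. We call them *valid* if, for all $s\in S$ and $q\in Q$,

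- $\mathit{In}_j(s,\cdot)$ and $\mathit{Up}_j(q,s,\cdot)$, restricted to $Q$, are $\{0,1\}$-vectors with sum 1, and
- $\mathit{Ch}_j(q,s,\cdot)$, restricted to $\mathit{Act}(s)$, is a distribution if $\mathit{own}(s)\in A_j$.

Other entries are ignored. Valid arrays over $\mathbb R$ describe exactly the $k$-memory $A_j$-strategies. Over $\{0,1\}$ they describe exactly the deterministic ones. The indicator $\mathit{ok}_j$ of validity is defined by sums, products and comparisons.

*Invariant.* At an occurrence of a subformula or expression $\chi$, let $j(i,g)$ be the innermost quantifier above $\chi$ that binds $(i,g)$, if there is one. This depends only on the syntax. Suppose that $v$ is valid and that the arrays of all strategy quantifiers above $\chi$ are valid. Then $(v,Y)$ describes a context: the states and modes are those of $v$, and $\alpha_{i,g}$ is given by the arrays of $j(i,g)$.

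We define $F_\chi(v,Y)$ inductively so that, under these assumptions, it is the value of $\chi$ in this context. For formulas, $F_\chi$ will be $\{0,1\}$-valued on all arguments.

*Simple cases.* Atoms are circuits in $v$. Boolean operations, arithmetic and comparisons are translated directly.

*Probabilities.* For $\mathbb P(\psi)$ and valid $v,v'$, let

$$M(v,v')=\prod_{i=1}^n\Big(m_i(v,v')\prod_{g\in \mathit{Ags}}\mathit{Up}_{j(i,g)}(q_{i,g},s_i,q'_{i,g})\Big),$$

where

$$m_i(v,v')=\sum_{s,s'\in S}[s_i=s]\,[s'_i=s']\sum_{a\in \mathit{Act}(s)}\mathit{Ch}_{j(i,\mathit{own}(s))}(q_{i,\mathit{own}(s)},s,a)\,\mathbf P(s,a,s').$$

If $v$ or $v'$ is invalid, let $M(v,v')=[v=v']$. This definition has polynomial size and rank 0. For valid arrays, $M$ is stochastic, it never leads from a valid code to an invalid one, and on valid codes it is the chain of Section 3.2. Apply Lemma 1, using as predicates the functions of the maximal state subformulas of $\psi$.

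*Strategy quantifiers.* Let $\mathit{reset}_j(v,v')$ be the product of

- the indicator that $v'$ is valid and agrees with $v$ except on the modes of the pairs bound by $j$, and
- the entries $\mathit{In}_j(s_i,q'_{i,g})$ for all these pairs.

Suppose that $v$ and the arrays of $j$ are valid. Then $\mathit{reset}_j(v,v')$ is 1 for the configuration $v'$ produced by quantifier $j$, and 0 for every other $v'$.

For an existential block of quantifiers $j_1,\ldots,j_l$ with body $\chi$, put $H_{l+1}=F_\chi$ and

$$H_t(v,Y)=\mathit{ok}_{j_t}(Y)\sum_{v'}\mathit{reset}_{j_t}(v,v')\,H_{t+1}(v',Y)\qquad(t=l,\ldots,1).$$

Under the assumptions of the invariant, $H_1$ is 0 if some array of the block is invalid. Otherwise it is the truth value of $\chi$ after binding the corresponding strategies in order. So the block is translated by one instruction (I6), applied to $H_1$, with $J$ the set of all arrays of the block. Universal blocks are translated by duality. Each block raises the rank by one.

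*State quantifiers.* We translate $\exists\hat s_i\,\chi$ by $\big[\sum_{s\in S}F_\chi(v[s_i\leftarrow s],Y)>0\big]$, and $\forall\hat s_i$ dually.

The all-zero code is valid, and no strategy quantifier lies above $\varphi$. So $F_\varphi(0,0)$ is the truth value of $\varphi$. Each node of the syntax tree contributes polynomially many instructions, and the rank is at most the block depth. ∎

## C Bounded Block Depth (Theorem 3 from Section 5)

We use two results on integer polynomials in dense representation. Let there be at most $p\ge2$ variables, and let $d,\sigma,\tau\ge2$. The polynomials have degree at most $d$ and coefficients of at most $\tau$ bits.

- **(R1)** Any $\sigma$ such polynomials realize $(\sigma d)^{O(p)}$ sign vectors. These can be listed in work space $(p\log(\sigma d\tau))^{O(1)}$. See [15, Part I, Proposition 4.1] and [14, Theorem 1].
- **(R2)** Consider a formula with one block of existential quantifiers, followed by a disjunctive normal form with $\sigma$ atoms. An equivalent quantifier-free disjunctive normal form can be computed in work space $(p\log(\sigma d\tau))^{O(1)}$. Its number of atoms and its degrees are $(\sigma d)^{O(p^2)}$, and its coefficients have $\tau(\sigma d)^{O(p^2)}$ bits. This is the one-block case of [15, Part I, Theorem 1.2], with parallel time converted to space as in [4].

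*Proof of Theorem 3.* Proposition 1 and scalarization give a scalar program of rank at most $r$ and size $N=(|\mathcal G|+|\varphi|+k)^{O(1)}$. It suffices to decide its acceptance over $\mathbb R$ in space $N^{O(r+1)}$.

A *cell* is a conjunction of sign conditions on integer polynomials in $Y\in\mathbb R^p$. It may define the empty set. A *description* of a set of functions of the program consists of

- a partition of $\mathbb R^p$ into cells, and
- for each cell, each function $F$ in the set and each $x$, a fraction of integer polynomials that equals $F(x,\cdot)$ on the cell, with a denominator that does not vanish there.

A description has *measure* $\lambda$ if the number of cells, the number of conditions per cell, the degrees and the bit lengths of the coefficients are all at most $2^\lambda$.

Put $\lambda_{-1}=N$ and $\lambda_\rho=\kappa N^4\lambda_{\rho-1}$, for a sufficiently large constant $\kappa$. In stage $\rho=0,\ldots,r$, we compute a description of measure $\lambda_\rho$ of all functions of rank at most $\rho$.

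*Eliminating quantifiers.* Consider an instruction (I6) of rank at most $\rho$. Its operand $F'$ has smaller rank, so the previous stage describes it. For each $x$, apply (R2) to

$$\exists Y_J\ \bigvee_{\text{cells }C}\big(C\wedge \mathit{num}_{C,x}\cdot \mathit{den}_{C,x}>0\big),$$

where $\mathit{num}_{C,x}/\mathit{den}_{C,x}$ is the fraction for $F'(x,\cdot)$ on $C$. The number of atoms, the degrees and the bit lengths in this formula are $2^{O(\lambda_{\rho-1})}$.

There are at most $N2^N$ such formulas. So for some $\mu=O(N^2\lambda_{\rho-1})$ with $\mu\ge N+2$, the total number of output polynomials, their degrees and their bit lengths are at most $2^\mu$. In stage 0 there is nothing to eliminate.

*Building the description.* Start afresh with the single cell $\mathbb R^p$, and process the instructions of rank at most $\rho$ in order. To *split* a cell by a list of polynomials means to replace it by its conjunctions with all sign vectors that these polynomials realize on $\mathbb R^p$. The new cells inherit the fractions of the old one.

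- For (I1)–(I3), addition, subtraction and multiplication, compute the new fractions on each cell.
- For a division or sign test, split each cell by the numerators and denominators that represent the divisor or tested function on that cell, for all $x$. On each new cell, the result is a single fraction or a constant.
- For (I6), split each cell by the polynomials obtained for this instruction from (R2), for all $x$. On each new cell, the result is a constant that can be read off from the sign vector.

*Size.* Consider the fractions of $F_j$. Their degrees are at most $2^j$. The sum of the absolute values of the coefficients is submultiplicative, so the argument for (1) bounds it by $2^{2^j}$. These bounds do not depend on the cells, because instructions (I5) and (I6) yield constants.

Thus every split uses at most $2^\mu$ polynomials, with degrees and bit lengths at most $2^\mu$. It adds at most $2^\mu$ conditions to a cell. By (R1), it multiplies the number of cells by at most $2^{O(N\mu)}$. There are at most $N$ instructions, so the measure of the result is

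$$O(N^2\mu)=O(N^4\lambda_{\rho-1}),$$

which is at most $\lambda_\rho$ for a suitable $\kappa$.

*Space.* All strings in stage $\rho$ have length $2^{O(N\lambda_\rho)}$. The elimination step and the processing of each instruction are transducers with work space $(N\lambda_\rho)^{O(1)}$. This follows from (R1) and (R2), and from the fact that sums and products of dense polynomials are computable in logarithmic space.

In total there are at most $(N+1)(r+1)$ transducers, and $\lambda_r=N^{O(r+1)}$. By Fact 1, the final description is computable in space $N^{O(r+1)}$. The constant terms of its polynomials determine the cell containing $Y=0$ and the sign of $F_m(0,0)$. ∎
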